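# Simplified Analysis of Multi-Class Cost-Sensitive Boosting via the Gradient of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Appel, Burgos-Artizzu and Perona that REBEL, their multi-class cost-sensitive algorithm, is Boostable. The training cost is at most the $\ell_1$ norm of the gradient of the loss, and this norm is exactly what the weak learning condition measures. Boostability then follows from a telescoping sum, with no reference to the optimal loss or to a loss threshold. The exponential rate, with its original constant, comes from two uses of the identity $(p+q)^2=(p-q)^2+4pq$. The same argument shows that a number of iterations linear in the sample size suffices for zero training cost, and an example shows that this many can be necessary.

## 1 Introduction

Boosting combines weak classifiers into an accurate one. In the binary case, its guarantee takes a few lines to prove: the exponential loss bounds the training error, and each weak learner removes a fixed fraction of that loss [5].

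With several classes and unequal costs, this argument breaks down. The REBEL algorithm of Appel, Burgos-Artizzu and Perona [1] minimizes a sum of exponentials whose infimum is generally positive, so a fixed fraction cannot be removed forever. Their proof therefore solves for the best update in every class, bounds the result relative to the optimal loss, and follows it down to a threshold below which no error can occur.

We compare the training cost with the *gradient* of the loss instead. The gradient vanishes at the optimum whatever the optimal value is, so that value is not needed to see why REBEL works.

Our contributions are:

1. a proof of Boostability from two short inequalities (see Sec. 4.1)
2. a derivation, from the same two identities, of the rate and threshold of [1] (see Sec. 4.2)
3. an iteration bound with optimal dependence on the sample size (see Sec. 5)

## 2 Related Work

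The closest work is the original proof [1, S.4–S.7]. It passes through closed forms for the optimal scores and update vectors, two vectors of class-wise weight sums, Jensen's inequality across classes, and an intermediate learning condition. One of its algebraic steps and the scale of its threshold need correcting (see Sec. S.1). A later paper [3] obtains exponential decrease of the training error using a purpose-built family of weak learners; see also the thesis [2]. We know of no other proof of the theorem of [1] for general costs.

A second line of work concerns AdaBoost.MH [8] with *factorized* weak learners, each a binary classifier times a vector of signs. Kégl [6] computes the decrease of the loss for such a learner. Zou et al. [11] and Zou and Xu [12] relate its edge to the binary edge, with better constants than the $1/K$ used below. These results concern one-sided exponentials, whose infimum is zero. Losses with a positive infimum are treated by Telgarsky [9] and Mukherjee et al. [7], who obtain general rates by decomposing the training set.

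We prove everything that we use, but several ideas are borrowed:

- the line search in Claim (1) is AdaBoost's [5], along Kégl's sign vector [6]
- bounding the error by the total sample weight is familiar in binary boosting [4, 5]
- the inequality in Claim (3), the subtraction of $c^*$ that follows it, and the heaviest-class argument in Sec. 4.3 appear in [1]
- exchanging two scores, as in Claim (4), is a standard device in consistency proofs [10]

To our knowledge, the cost-sensitive gradient bound in Claim (2), the resulting threshold-free proof, and the bounds in Sec. 5 are new for REBEL.

## 3 Approach

In this section, we recall the algorithm and state the theorem.

| **Notation** | |
|---|---|
| training samples, labels: | $\mathbf{x}_n$ and $y_n\in\{1,\dots,K\}$, for $n=1,\dots,N$ |
| cost of predicting $k$ when the label is $y$: | $c_{yk}\ge0$, with $c_{yy}=0$ |
| scores, prediction (ties broken arbitrarily): | $H_{nk}\equiv H_k(\mathbf{x}_n)$, $\ \hat y_n\in\arg\max_k H_{nk}$ |
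| weak learners (closed under negation): | $f\in\mathcal F$, with values in $\{\pm1\}$ |

The training cost is $R\equiv\frac1N\sum_n c_{y_n\hat y_n}$. We assume that some $c_{y_nk}$ is positive, since otherwise $R$ is always zero. REBEL assigns a loss to each sample and class:

$$\ell_{nk}(u)\equiv\frac{c^+_{nk}\,e^{u}+c^-_{nk}\,e^{-u}}{2N}\qquad\text{where: }\ c^-_{nk}\equiv\max_j c_{y_nj}-c_{y_nk},\quad c^+_{nk}\equiv\sum_{j\ne k}c^-_{nj}$$

The total loss, its infimum, and the excess loss are:

$$Z\equiv\sum_{n,k}\ell_{nk}(H_{nk}),\qquad c^*\equiv\sum_{n,k}\inf\ell_{nk},\qquad E\equiv Z-c^*$$

The surrogate $\mathcal L$ of [1] is $Z$ plus a constant, and $\mathcal L-\mathcal L^*=E$.

### Greedy Iterative Minimization

Starting from any $\mathbf H_0$, REBEL sets $\mathbf H_{t+1}=\mathbf H_t+f\,\mathbf a$, choosing $f\in\mathcal F$ and $\mathbf a\in\mathbb R^K$ to minimize $Z$. (Sec. S.2 covers the case where the minimum lies at infinity.) A subscript $t$ denotes a value after $t$ iterations. Since $\mathbf a=\mathbf 0$ is allowed, $Z_t$ and $E_t$ never increase.

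### Weak Learning Condition

For an edge $\gamma\in(0,1]$, the condition $\mathrm{WLC}_K(\gamma)$ is:

$$\forall\,v\in\mathbb R^{N\times K},\ \ \exists\,f\in\mathcal F:\qquad\sum_k\Big|\sum_n v_{nk}\,f(\mathbf x_n)\Big|\ \ge\ \gamma\sum_{n,k}|v_{nk}|$$

This is the condition of [1], whose weights enter only through $v_{nk}=w^+_{nk}-w^-_{nk}$. The one-column case $\mathrm{WLC}_1(\gamma)$ is the binary weak learning condition, with weights $|v_n|$ and labels $\operatorname{sign}v_n$. As in [1, S.7.2], it ranges over all binary labelings of the samples.

Finally, define the threshold:

$$\Delta_\bullet\equiv\min_{n,k:\ c_{y_nk}>0}\Big\{\inf(\ell_{ny_n}+\ell_{nk})-\inf\ell_{ny_n}-\inf\ell_{nk}\Big\}$$

**Theorem**:

(a) *Boostability.* Under $\mathrm{WLC}_K(\gamma)$, we have $\sum_{t\ge0}R_t^2\le Z_0^2/\gamma^2$, and $R_t=0$ for all large $t$.

(b) *Rate.* Under $\mathrm{WLC}_K(\gamma)$, fix any $\Delta>0$ and let $\phi\equiv\gamma\Delta/(\Delta+c^*)$. Whenever $E_t\ge\Delta$, we have $E_{t+1}\le\sqrt{1-\phi^2}\,E_t$. Hence, if $E_t\ge\Delta$ for all $t<T$, then $E_T\le E_0\,e^{-\phi^2T/2}$.

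(c) *Threshold.* We have $\Delta_\bullet>0$, and $E<\Delta_\bullet$ implies $R=0$.

(d) *Equivalence.* $\mathrm{WLC}_K(\gamma)\Rightarrow\mathrm{WLC}_1(\gamma)\Rightarrow\mathrm{WLC}_K(\gamma/K)$.

Parts (b)–(d) form the theorem of [1], with $\Delta_\bullet$ in the role of $\mathcal L_\bullet-\mathcal L^*$. Taking $\Delta=\Delta_\bullet$ gives $R_T=0$ for every $T>(2/\phi^2)\ln(E_0/\Delta_\bullet)$. The summability bound in (a) is additional.

## 4 Proof

Call a function $\ell(u)=pe^u+qe^{-u}$ with $p,q\ge0$ a *catenary*. Catenaries are convex, and are closed under sums, shifts of $u$, and the reflection $u\mapsto-u$. Since $\inf\ell=2\sqrt{pq}$, every catenary satisfies:

$$\ell(u)^2=\ell'(u)^2+(\inf\ell)^2\tag{1}$$

The costs enter through a second identity. By definition, $c^+_{nk}-c^+_{ny_n}=c^-_{ny_n}-c^-_{nk}=c_{y_nk}$, so:

$$\ell_{nk}(u)-\ell_{ny_n}(u)=\frac{c_{y_nk}}{N}\,\sinh u\tag{2}$$

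Let $g_{nk}\equiv\ell'_{nk}(H_{nk})$ be the gradient of $Z$, and let $G\equiv\sum_{n,k}|g_{nk}|$.

### 4.1 Boostability

**Claim (1)**: Under $\mathrm{WLC}_K(\gamma)$, $\ Z_{t+1}^2\le Z_t^2-\gamma^2G_t^2$.

**Proof**: Take the weak learner $f$ that the condition provides for $v=g$. Let $\sigma_k\in\{\pm1\}$ be the sign of $\sum_n g_{nk}f(\mathbf x_n)$, with either choice at zero. The loss along the line $\mathbf a=u\,\boldsymbol\sigma$ is:

$$\lambda(u)\equiv\sum_{n,k}\ell_{nk}\big(H_{nk}+u\,\sigma_kf(\mathbf x_n)\big)$$

This is a catenary because $\sigma_kf(\mathbf x_n)=\pm1$. It has $\lambda(0)=Z_t$ and $\lambda'(0)\ge\gamma G_t$. REBEL minimizes over all updates, so $Z_{t+1}\le\inf\lambda$. Now apply Eq. 1 to $\lambda$ at $u=0$. ∎

**Claim (2)**: $R\le G$.

**Proof**: Suppose that sample $n$ has label $y$ and prediction $k\ne y$. Then $H_{nk}\ge H_{ny}$. By convexity and the derivative of Eq. 2:

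$$|g_{nk}|+|g_{ny}|\ \ge\ g_{nk}-g_{ny}\ \ge\ \ell'_{nk}(H_{ny})-\ell'_{ny}(H_{ny})\ =\ \frac{c_{yk}}N\cosh H_{ny}\ \ge\ \frac{c_{yk}}N$$

Sum over the misclassified samples. ∎

**Proof of (a)**: The two claims give:

$$\boxed{\ \gamma^2R_t^2\ \le\ Z_t^2-Z_{t+1}^2\ }$$

Summing over $t$ proves the bound, so $R_t\to0$. As $R$ takes only finitely many values, it is eventually zero. ∎

### 4.2 Rate and Threshold

**Claim (3)**: $E\le G$.

**Proof**: Eq. 1 gives $\ell\le|\ell'|+\inf\ell$. Sum over $n$ and $k$. ∎

**Proof of (b)**: If $E_t\ge\Delta$, then $E_t/Z_t\ge\Delta/(\Delta+c^*)$, so $\gamma G_t\ge\gamma E_t\ge\phi Z_t$. By Claim (1), $Z_{t+1}\le\rho Z_t$, where $\rho\equiv\sqrt{1-\phi^2}\le e^{-\phi^2/2}$. Therefore $E_{t+1}\le\rho Z_t-c^*\le\rho E_t$. ∎

**Claim (4)**: If sample $n$ has label $y$ and $H_{nk}\ge H_{ny}$, then $\ell_{ny}(H_{ny})+\ell_{nk}(H_{nk})\ge\inf(\ell_{ny}+\ell_{nk})$.

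**Proof**: By Eq. 2, $\ell_{nk}-\ell_{ny}$ is non-decreasing, so:

$$\ell_{ny}(H_{ny})+\ell_{nk}(H_{nk})\ \ge\ \ell_{ny}(H_{nk})+\ell_{nk}(H_{ny})$$

The two sides add up to at least $2\inf(\ell_{ny}+\ell_{nk})$, so the larger is at least half of that. ∎

**Proof of (c)**: $E$ is the sum of the non-negative terms $\ell_{nk}(H_{nk})-\inf\ell_{nk}$. If $R>0$, then by Claim (4) two of these terms already total at least $\Delta_\bullet$.

For positivity, write $\ell_{nj}(u)=p_je^u+q_je^{-u}$ and $y=y_n$. If $c_{yk}>0$, then $p_k>p_y$ and $q_y>q_k$ by Eq. 2. Hence:

$$\big(\inf(\ell_{ny}+\ell_{nk})\big)^2-\big(\inf\ell_{ny}+\inf\ell_{nk}\big)^2=4\big(\sqrt{p_kq_y}-\sqrt{p_yq_k}\big)^2>0$$

Thus $\Delta_\bullet$ is the minimum of finitely many positive numbers. ∎

### 4.3 Equivalence

**Proof of (d)**: For the first implication, pad a single column with zero columns. For the second, apply $\mathrm{WLC}_1(\gamma)$ to the column of $v$ with the largest $\ell_1$ norm. That column carries at least $1/K$ of $\sum_{n,k}|v_{nk}|$, and the other columns add non-negative terms to the left-hand side. ∎

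## 5 Number of Iterations

The theorem is now proved. This section records a by-product; please see the supplement for proofs.

Fix the cost matrix and $\gamma$, and let $\mathbf H_0=\mathbf 0$. Then $Z_0$ is bounded and $\Delta_\bullet$ has order $1/N$, so the iteration bound from (b) and (c) can have order $N^2\log N$. Claims (1) and (3) give a linear bound instead (see Sec. S.3):

$$T\ \ge\ \frac{2Z_0}{\gamma^2\Delta_\bullet}\quad\Rightarrow\quad R_T=0\tag{3}$$

This order is optimal. Sec. S.4 gives a three-class problem with $\gamma=1/3$ on which REBEL needs at least $(N-1)/64$ iterations for all large $N$. On the same problem, $E_t$ has no geometrically decaying upper bound. Thus the restriction $E_t\ge\Delta$ in (b), which [1, S.6.1] also imposes, cannot be removed. Similar slow convergence of the loss is known in binary boosting [7, 9].

## 6 Discussion

Two questions remain: (1) why is the proof shorter, and (2) how much of the algorithm does it use?

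(1) The original proof evaluates the best update in each of the $K$ classes and then recombines the results. A single line search along a sign vector already achieves the same bound. This removes the closed-form update, the class-wise sums and Jensen's inequality. Claim (2) then ties the weak learning condition directly to the training cost, so part (a) needs none of $\mathcal L^*$, $c^*$, $\mathcal L_\bullet$ or $\phi$. Those quantities return only to express the rate.

(2) Claim (1) needs only a weak learner with edge $\gamma$ on the current gradient, and an update as good as the line search. It therefore covers greedily grown trees that attain this edge. The proof of (b) uses only $\lambda'(0)\ge\gamma E_t$, so it also holds under the weaker per-iteration hypothesis of [1, Eq. 10].

## 7 Conclusions

We proved that REBEL is Boostable by following the norm of its gradient. This norm bounds both the training cost and the excess loss, and each iteration lowers the squared loss by at least $\gamma^2$ times its square. These facts recover the original rate and give the optimal dependence on the sample size.

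## References

[1] R. Appel, X. Burgos-Artizzu, and P. Perona. Improved multi-class cost-sensitive boosting via estimation of the minimum-risk class. arXiv:1607.03547, 2016.

[2] R. Appel. *Boosting Boosting*. PhD thesis, Caltech, 2017.

[3] R. Appel and P. Perona. A simple multi-class boosting framework with theoretical guarantees and empirical proficiency. In *ICML*, 2017.

[4] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. In *COLT*, 2000.

[5] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[6] B. Kégl. The return of AdaBoost.MH: multi-class Hamming trees. In *ICLR*, 2014. arXiv:1312.6086.

[7] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. arXiv:1106.6024, 2011.

[8] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.

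[9] M. Telgarsky. A primal-dual convergence analysis of boosting. arXiv:1101.4752, 2011.

[10] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

[11] X. Zou, Z. Zhou, J. Xu, and W. Liu. A boosting-type convergence result for AdaBoost.MH with factorized multi-class classifiers. In *NeurIPS*, 2024.

[12] X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.

# Supplementary Materials

## S.1 Comparison with the Original Statement

**Scale of the threshold.** The formula for $\mathcal L_\bullet-\mathcal L^*$ printed in [1, S.5] omits the factor $1/(2N)$ carried by the loss. Without it, the threshold claim is false. For two classes with unit costs, the printed value is $2$, while $\mathbf H=\mathbf 0$ has $E=1$ and separates nothing. Our $\Delta_\bullet$ restores the factor. It also skips zero-cost confusions, which would make the minimum zero. Part (b) holds for every $\Delta>0$, including the printed one.

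**The contraction step.** The proof in [1, S.6.1] uses the equality:

$$\langle\mathbf s^++\mathbf s^-,\mathbf 1\rangle^2-\langle|\mathbf s^+-\mathbf s^-|,\mathbf 1\rangle^2=4\langle\mathbf s^+,\mathbf 1\rangle\langle\mathbf s^-,\mathbf 1\rangle$$

This fails for $\mathbf s^+=[1,0]$ and $\mathbf s^-=[0,1]$. It can be repaired by first ordering each pair $s^+_k,s^-_k$. Our proof does not use this step.

## S.2 Infinite Steps

For a fixed $f$, the loss of class $k$ is a catenary in $a_k$. Its minimum is attained unless exactly one of its two coefficients is zero. In that case, the update of [1] is $a_k=\pm\infty$, which sends every $\ell_{nk}$ and $g_{nk}$ of that class to zero. We keep these limiting values and freeze the class.

Claim (1) then applies to the remaining classes. Claims (2)–(4) hold for all finite scores and any tie-breaking. They extend to infinite scores by replacing $\pm\infty$ with $\pm M$ and letting $M\to\infty$.

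## S.3 Linear Upper Bound

**Claim**: Eq. 3 holds under $\mathrm{WLC}_K(\gamma)$.

**Proof**: Suppose that $R_T>0$. By (c), $E_t\ge E_T\ge\Delta_\bullet$ for all $t\le T$. Claims (1) and (3) give:

$$E_t-E_{t+1}=\frac{Z_t^2-Z_{t+1}^2}{Z_t+Z_{t+1}}\ \ge\ \frac{\gamma^2E_tE_{t+1}}{2Z_0}$$

Dividing by $E_tE_{t+1}$ and summing over $t<T$ gives $1/\Delta_\bullet\ge1/E_T>\gamma^2T/(2Z_0)$. ∎

## S.4 Linear Lower Bound

Let $K=3$, with cost rows $[0,1,2]$, $[2,0,1]$ and $[1,2,0]$. Take $m=N-1$ distinct samples of class 1 and one further sample $\mathbf x_N$ of class 2. Let $\mathcal F$ realize every sign pattern on the samples, so $\mathrm{WLC}_3(1/3)$ holds by (d). Start from $\mathbf H_0=\mathbf 0$.

In this section, all losses are multiplied by $2N$. The coefficients are:

$$\text{class 1: }\ \mathbf c^+=[1,2,3],\ \ \mathbf c^-=[2,1,0]\qquad\quad\text{class 2: }\ \mathbf c^+=[3,1,2],\ \ \mathbf c^-=[0,2,1]$$

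For each $k$, some $\ell_{nk}$ has two positive coefficients, so all steps are finite.

**Claim**: For large $m$, $R_T=0$ requires $T\ge m/64$.

**Proof**: On the first iteration, assume by symmetry that $f(\mathbf x_N)=1$, and let $j$ samples have $f=-1$. Half of the optimized loss is:

$$\sqrt{(m+j+3)(2m-j)}+\sqrt{(2m-j+1)(m+j+2)}+\sqrt{(3m-3j+2)(3j+1)}$$

This is strictly concave in $j$, so its minimum is at $j=0$ or $j=m$. At both endpoints, the first two terms are each $\sqrt2\,m+O(1)$. The third is $\sqrt{3m+2}$ at $j=0$ and $\sqrt{6m+2}$ at $j=m$. Hence, for large $m$, REBEL picks $j=0$. After this step:

$$H_{N1}-H_{N2}=\frac12\ln\frac{2m(2m+1)}{(m+3)(m+2)}\ \ge\ \frac12$$

The terms with $k\in\{1,2\}$ now total $2\sqrt{2m^2+6m}+2\sqrt{2m^2+5m+2}\le4\sqrt2\,m+8$.

For each $k\in\{1,2\}$, the loss of class $k$ never falls below $2\sqrt2\,m$. Every iteration minimizes each class separately, and a catenary with minimum $\mu$ at $a$ has value $\mu\cosh a$ at $0$. A step $a_{tk}$ therefore lowers the loss of class $k$ by at least:

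$$2\sqrt2\,m\,(\cosh a_{tk}-1)\ \ge\ m\,a_{tk}^2\tag{4}$$

Hence $\sum_{t\ge2}(a_{t1}^2+a_{t2}^2)\le8/m$. To classify $\mathbf x_N$ correctly, REBEL must close the gap between $H_{N1}$ and $H_{N2}$. By the Cauchy–Schwarz inequality, this requires:

$$\frac12\ \le\ \sum_{t=2}^T\big(|a_{t1}|+|a_{t2}|\big)\ \le\ \sqrt{16\,T/m}$$

Thus $T\ge m/64$. ∎

**Claim**: For any $m\ge1$, there are no $C$ and $r\in(0,1)$ such that $E_t\le Cr^t$ for all $t$.

**Proof**: Otherwise, Eq. 4 gives $m\,a_{t1}^2\le E_{t-1}\le Cr^{t-1}$. Then $\sum_t|a_{t1}|<\infty$, so $H_{N1}$ stays bounded. But $\ell_{N1}(u)=3e^u$ has infimum zero, so $E_t\ge3e^{H_{N1}}$ stays bounded away from zero. This contradicts $E_t\le Cr^t$. ∎
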